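# A Short Proof of the Distributionally Robust Guarantee for QCQPs with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Brock, Zhang, Mulvaney Kemp, Lavaei and Sojoudi proposed a relative entropy formulation of quadratically constrained quadratic programs (QCQPs) with stochastic constraints. Their main theorem states that a solution computed from $S$ samples, at level $\alpha$ and radius $r$, satisfies each weighted constraint with probability at least $\alpha-\exp[-rS+o(S)]$. Their proof characterizes the worst-case distribution and invokes a large deviation theorem. We give a proof of a few lines that needs neither step. If $r\ge\log(1+1/S)$, the ambiguity set contains the empirical distribution of the samples together with the next, unseen realization, and symmetry gives probability at least $\alpha$. For smaller radii, the stated bound is trivial. The same argument shows that the $o(S)$ term can be removed for all parameters.**

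## I. Introduction

Consider the QCQP with stochastic constraints

$$\min_{x\in\mathbb R^n} x^TM_0x\quad\text{s.t. } x^TM_ix\ge\xi_i,\quad\forall i\in[m],$$

and its semi-definite relaxation

$$\min_{X\succeq0}\ \langle M_0,X\rangle\quad\text{s.t. }\langle M_i,X\rangle\ge\xi_i,\quad\forall i\in[m].$$

Here $[m]:=\{1,\dots,m\}$, the matrices $M_i$ are symmetric, and the distribution $\mathbb P^0$ of $\xi$ is seen only through $S$ samples. Optimal power flow with uncertain demand is a typical application.

Brock et al. [1] treat this problem by distributionally robust optimization (DRO). They require $X$ to dominate, in every nonnegative direction, the worst-case $\alpha$-quantile over a relative entropy ball of radius $r$. Their main result [1, Theorem 4] is that every weighted average of the constraints then holds with probability at least

$$\alpha-\exp[-rS+o(S)]. \tag{1}$$

The argument in [1] first reduces the worst-case quantile to an order statistic, by adapting a lemma of Van Parys et al. [2]. It then applies the large deviation bound of [2, Theorem 10]. The follow-up paper [3] states a bound of the same form for general joint constraints, which we do not consider.

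This work replaces both steps with one observation: adding any single point to the sample moves the empirical distribution by at most $\log(1+1/S)$ in relative entropy. The proof therefore never compares the empirical distribution with $\mathbb P^0$ and never evaluates the worst-case quantile.

The symmetry argument that finishes the proof is classical. It underlies tolerance limits [4] and conformal prediction [5], and we use it in the form found in the proof of [6, Lemma 1]. The closest earlier result in optimization is [7, Lemma 3.2], which applies this argument to separable chance constraints at the inflated empirical level $(1+1/S)\alpha$. Conformal prediction has also been related to scenario optimization [8], to divergence balls that model distribution shift [9], and to Wasserstein DRO [10]. Our contribution is the observation about the ambiguity set, which lets the symmetry argument act directly on the DRO constraint. We have not found it used in this way before.

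Section II gives the proof, followed by some complements. Section III shows on an example that the result is sharp, and Section IV concludes.

## II. Quantile-based Guarantee

As in [1], let $\Xi\subset\mathbb R^m$ be compact and let $\mathcal P$ be the set of Borel distributions on $\Xi$. The samples $\xi^1,\dots,\xi^S$ and the future realization $\xi=\xi^{S+1}$ are independent with distribution $\mathbb P^0\in\mathcal P$. We write $\Pr$ for their joint law and set

$$\hat{\mathbb P}_S:=\frac1S\sum_{j\in[S]}\delta_{\xi^j},\qquad \hat{\mathbb P}_{S+1}:=\frac1{S+1}\sum_{j\in[S+1]}\delta_{\xi^j}.$$

The relative entropy is $I(\mathbb P',\mathbb P):=\int\log(d\mathbb P'/d\mathbb P)\,d\mathbb P'$ if $\mathbb P'\ll\mathbb P$, and $+\infty$ otherwise. A weight vector has nonnegative entries that sum to one.

Throughout, $S\ge1$, $r\ge0$ and $\alpha\in(0,1]$ are arbitrary. For $\alpha=0$, the bound (1) is trivial. Let $\gamma(\nu,z):=\nu^Tz$ and define the quantile

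$$q_\alpha(\nu,\mathbb P):=\min\{t\in\mathbb R\mid \mathbb P[\gamma(\nu,\cdot)\le t]\ge\alpha\}.$$

(In [1], the last inequality is misprinted as "$\le\alpha$", which would give $-\infty$.) Thus $q_\alpha(\nu,\mathbb P)\le t$ if and only if $\mathbb P[\gamma(\nu,\cdot)\le t]\ge\alpha$.

**Definition 1** (Robust Predictor [1])**.** *For $\nu\in\mathbb R^m$, let*

$$\hat q(\nu):=\sup\{q_\alpha(\nu,\mathbb P)\mid \mathbb P\in\mathcal P,\ I(\hat{\mathbb P}_S,\mathbb P)\le r\}.$$

**Definition 2** (Robust Feasibility)**.** *A matrix $X$, chosen as a measurable function of $\xi^1,\dots,\xi^S$, is robustly feasible if*

$$\hat q(\nu)\le\sum\nolimits_{i\in[m]}\nu_i\langle M_i,X\rangle,\quad\forall\nu\ge0. \tag{2}$$

This is condition (8) of [1], the hypothesis of its main theorem. There the left-hand side is written as an order statistic, whose index $k(\alpha,r,S)\in[S+1]$ is defined by the property that this order statistic equals $\hat q(\nu)$. Our proof does not need the index.

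**Lemma 1.** *For all $\xi^1,\dots,\xi^{S+1}\in\Xi$, it holds that $I(\hat{\mathbb P}_S,\hat{\mathbb P}_{S+1})\le\log(1+1/S)$.*

*Proof.* Since $S\,\hat{\mathbb P}_S\le(S+1)\,\hat{\mathbb P}_{S+1}$ as measures, the density $d\hat{\mathbb P}_S/d\hat{\mathbb P}_{S+1}$ is at most $1+1/S$. □

The next statement is [1, Theorem 4], with the constant $1$ in place of $o(S)$.

**Theorem 2.** *Let $X$ be robustly feasible. For every weight vector $\omega$,*

$$\pi:=\Pr\Big[\sum\nolimits_{i\in[m]}\omega_i\big(\langle M_i,X\rangle-\xi_i\big)\ge0\Big]\ge\alpha-\exp(-rS+1). \tag{3}$$

*Moreover, $\pi\ge\alpha$ whenever $r\ge\log(1+1/S)$.*

*Proof.* If $r<\log(1+1/S)$, then $rS<1$ and the right-hand side of (3) is negative. Otherwise, Lemma 1 and (2) give

$$T:=q_\alpha(\omega,\hat{\mathbb P}_{S+1})\le\hat q(\omega)\le\sum\nolimits_{i\in[m]}\omega_i\langle M_i,X\rangle.$$

The quantile $T$ is a symmetric function of $\xi^1,\dots,\xi^{S+1}$, so the $S+1$ events $\{\gamma(\omega,\xi^j)\le T\}$ are equally likely. By the definition of $T$, at least $\alpha(S+1)$ of them always occur. Hence

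$$\pi\ge\Pr\big[\gamma(\omega,\xi^{S+1})\le T\big]=\mathbb E\Big[\frac1{S+1}\sum_{j\in[S+1]}\mathbf 1\{\gamma(\omega,\xi^j)\le T\}\Big]\ge\alpha. \tag{4}$$

□

This completes the proof of the main theorem. It covers ties and the case $k=S+1$, and it uses none of Assumptions 1–3 of [1]. The parameters $\alpha$ and $r$ may depend on $S$, and independence may be weakened to exchangeability.

The rest of this section contains complements that the proof above does not use. We abbreviate $t_X:=\sum_i\omega_i\langle M_i,X\rangle$. First, the constant in (3) can be dropped.

**Corollary 3.** *In Theorem 2, it holds that $\pi\ge\alpha-e^{-rS}$.*

*Proof.* Only the case $r<\log(1+1/S)$ remains. The ambiguity set contains $\hat{\mathbb P}_S$, so (2) gives $\hat{\mathbb P}_S[\gamma(\omega,\cdot)\le t_X]\ge\alpha$. Therefore $q_\beta(\omega,\hat{\mathbb P}_{S+1})\le t_X$ for $\beta:=\alpha S/(S+1)$. The computation (4) at level $\beta$ yields $\pi\ge\beta\ge\alpha-1/(S+1)$. Finally, Bernoulli's inequality gives

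$$e^{-rS}\ge\Big(1-\frac1{S+1}\Big)^S\ge\frac1{S+1}.\qquad\square$$

Next, we compute the index $k$, so that the agreement between (2) and the condition in [1] can be checked without relying on any result of [1]. Let $\bar\gamma(\nu):=\max_{z\in\Xi}\gamma(\nu,z)$. Let $\gamma_{(k)}(\nu)$ be the $k$-th smallest entry, counted with multiplicity, of the list $\gamma(\nu,\xi^1),\dots,\gamma(\nu,\xi^S),\bar\gamma(\nu)$. For $\theta,b\in[0,1]$, define

$$d(\theta,b):=\theta\log\frac\theta b+(1-\theta)\log\frac{1-\theta}{1-b},$$

with the conventions $0\log(0/\cdot)=0$ and $c\log(c/0)=+\infty$ for $c>0$.

The following lemma is an explicit form of [1, Lemma 1]. The reduction to two outcomes in its proof is standard for divergence balls; see [9], [11].

**Lemma 4.** *Let $k$ be the least $j\in[S]$ such that $j/S\ge\alpha$ and $d(j/S,\alpha)\ge r$, and let $k=S+1$ if there is no such $j$. Then $\hat q(\nu)=\gamma_{(k)}(\nu)$ for all $\nu$ and all samples.*

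*Proof.* Both sides are at most $\bar\gamma(\nu)$. It therefore suffices to show, for each $t<\bar\gamma(\nu)$, that $\hat q(\nu)\le t$ if and only if $\gamma_{(k)}(\nu)\le t$. Put $H:=\{z\in\Xi\mid\gamma(\nu,z)\le t\}$ and $\theta:=\hat{\mathbb P}_S(H)$. The first condition says that $\mathbb P(H)\ge\alpha$ throughout the ambiguity set, and the second says that $S\theta\ge k$. Both fail if $\theta<\alpha$, so assume $\theta\ge\alpha$.

If $\mathbb P(H)=b<\alpha$, the log-sum inequality gives $I(\hat{\mathbb P}_S,\mathbb P)\ge d(\theta,b)$. Equality holds for

$$\mathbb P=b\,\hat{\mathbb P}_S(\cdot\mid H)+(1-b)\,\mathbb Q,$$

where $\mathbb Q=\hat{\mathbb P}_S(\cdot\mid\Xi\setminus H)$ if $\theta<1$, and $\mathbb Q$ is a point mass in the nonempty set $\Xi\setminus H$ if $\theta=1$.

The first condition thus holds exactly when $d(\theta,b)>r$ for all $b\in[0,\alpha)$. Since $d(\theta,\cdot)$ is continuous and strictly decreasing on $(0,\theta]$, this means $d(\theta,\alpha)\ge r$. Since $d(\cdot,\alpha)$ is increasing on $[\alpha,1]$ and $S\theta\in[S]$, this in turn means $S\theta\ge k$. □

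In particular, if one first chooses $k\in[S]$ and $\alpha\in(0,k/S]$, the largest radius with index $k$ is $r=d(k/S,\alpha)$, as stated in [1]. Corollary 3 then gives

$$\pi\ge p^*_{k,S}:=\max_{\alpha\in[0,k/S]}\big\{\alpha-e^{-S\,d(k/S,\alpha)}\big\}.$$

Brock et al. obtain this quantity by ignoring the $o(S)$ term. It is in fact a valid lower bound at every sample size.

*Remark.* The integer program displayed in the proof of [1, Lemma 1] can return an index $k'$ that is one less than $k$. It maximizes $k'\in[S]$ over probability vectors $p\in\mathbb R^{S+1}$ subject to $\sum_{j\le k'}p_j\le\alpha$ and $-\sum_{j\in[S]}\log(Sp_j)\le rS$. For fixed $r>0$ and $\alpha<1$, the bound (1) also holds with this index. Indeed, the choice $p_1=\dots=p_S=e^{-r}/S$ shows that

$$k'\ge\min\{S,\lfloor\alpha e^rS\rfloor\}\ge\alpha(S+1)$$

for all large $S$. Then $T\le\gamma_{(k')}(\omega)$, and (4) applies. For $\alpha=1$, the index $S+1$ is necessary, as (5) below shows.

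Finally, the probability in (1) is taken over both the samples and $\xi$, as [3, Theorem 1] makes explicit. Section III shows that the bound cannot hold for every realized sample. Conditionally on the samples, one has the following finite-sample form of the large deviation step in [1]. Its proof is the classical binomial argument for tolerance limits [4], [12], combined with Chernoff's bound.

**Proposition 5.** *In the setting of Theorem 2, with probability at least $1-e^{-rS}$ over the samples, $\mathbb P^0[\gamma(\omega,\cdot)\le t_X]\ge\alpha$.*

*Proof.* Take $k$ from Lemma 4. If $k=S+1$, then $t_X\ge\bar\gamma(\omega)$ and the claim is immediate. Otherwise, set $\theta:=k/S\ge\alpha$ and $q:=q_\alpha(\omega,\mathbb P^0)$.

If the inequality fails, then $\gamma_{(k)}(\omega)\le t_X<q$. Hence the number $N$ of indices $j\in[S]$ with $\gamma(\omega,\xi^j)<q$ is at least $k$. These $S$ events are independent, and each has probability at most $\alpha$. For $\lambda\ge1$, Markov's inequality gives

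$$\Pr[N\ge k]\le\lambda^{-k}(1-\alpha+\alpha\lambda)^S.$$

Choose $\lambda=\frac{\theta(1-\alpha)}{\alpha(1-\theta)}$ if $\theta<1$, and let $\lambda\to\infty$ if $\theta=1$. The right-hand side becomes $e^{-S\,d(\theta,\alpha)}\le e^{-rS}$. □

For fixed $r>0$ and $\omega$, the Borel–Cantelli lemma then shows that, almost surely, the conditional probability is at least $\alpha$ for all large $S$. So (1) also holds along almost every sample path.

## III. Numerical Example

Let $n=m=1$ and $M_0=M_1=1$, and let $\xi$ be uniform on $\Xi=[0,1]$. By Lemma 4, the cheapest robustly feasible $X$ is the $k$-th smallest sample, or $X=1$ if $k=S+1$. Given the samples, the constraint holds with probability $X$. Therefore

$$\pi=\mathbb E[X]=\frac{k}{S+1}. \tag{5}$$

The bound $\pi\ge\alpha$ is attained. For $\alpha=S/(S+1)$ and $r=\log(1+1/S)$, we have $k=S$ and $\pi=\alpha$. At the sample size $S=20$ used in [1], Theorem 2 thus certifies the exact value $20/21\approx0.952$ for $k=20$. By comparison, $p^*_{20,20}=\max_{\alpha\in[0,1]}(\alpha-\alpha^{20})\approx0.811$.

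The radius $\log(1+1/S)$ is also the smallest that gives $\pi\ge\alpha$ at every level. If $r<\log(1+1/S)$, take $\alpha=e^{-r}$. Then $d(1,\alpha)=r$, so $k\le S$ and $\pi\le S/(S+1)<\alpha$.

Lastly, fix $r>0$ and $0<\alpha\le e^{-r}$, so that $k\le S$. For every $S$, with positive probability all samples lie below $\alpha/2$, and then the conditional probability of feasibility is below $\alpha/2$. Hence (1) cannot hold uniformly over realized samples.

## IV. Conclusion

The guarantee of [1] follows from two facts. A relative entropy ball of radius $\log(1+1/S)$ contains every one-point extension of the sample, and the points of the extended sample are exchangeable. The argument gives probability at least $\alpha$ from that radius onward, and at least $\alpha-e^{-rS}$ for every radius. As in [1], the weight vector is fixed before the data are drawn.

## References

[1] E. Brock, H. Zhang, J. Mulvaney Kemp, J. Lavaei, and S. Sojoudi, "Distributionally robust optimization for nonconvex QCQPs with stochastic constraints," in *62nd IEEE Conference on Decision and Control*, 2023.

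[2] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Science*, vol. 67, no. 6, pp. 3387–3402, 2021.

[3] E. Brock, H. Zhang, J. Lavaei, and S. Sojoudi, "Distributionally robust joint chance-constrained optimal power flow using relative entropy," arXiv:2501.03543, 2025.

[4] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Annals of Mathematical Statistics*, vol. 12, no. 1, pp. 91–96, 1941.

[5] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[6] R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas, "Conformal prediction under covariate shift," *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[7] Y. Zhao, X. Yu, M. Sesia, J. V. Deshmukh, and L. Lindemann, "Conformal predictive programming for chance constrained optimization," arXiv:2402.07407, 2024.

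[8] N. O'Sullivan, L. Romao, and K. Margellos, "Bridging conformal prediction and scenario optimization," arXiv:2503.23561, 2025.

[9] M. Cauchois, S. Gupta, A. Ali, and J. C. Duchi, "Robust validation: Confident predictions even when distributions shift," arXiv:2008.04267, 2020.

[10] K. Long, Y. Zhao, P. Mestres, L. Lindemann, N. Atanasov, and J. Cortés, "A unified perspective on conformal prediction and Wasserstein distributionally robust optimization for uncertainty quantification," arXiv:2608.29789, 2026.

[11] R. Jiang and Y. Guan, "Data-driven chance constrained stochastic program," *Mathematical Programming*, vol. 158, pp. 291–327, 2016.

[12] V. Vovk, "Conditional validity of inductive conformal predictors," *Machine Learning*, vol. 92, pp. 349–376, 2013.
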